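# A Direct Proof of the Error Bound for Stochastic Optimization on Low-Dispersion Point Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function on a compact subset of $\mathbb{R}^s$ is to be minimized from $N$ noisy observations. These are shared equally among well-spread design points, and the point with the smallest average is selected. Yakowitz, L'Ecuyer, and Vázquez-Abad proved that the error is of order at most $(N/\ln N)^{-q/(s+2q)}$ with high probability, where $q$ is the smoothness exponent at the minimizer. This note proves their theorem, under the same hypotheses and without auxiliary results, by comparing the averages with one fixed level. The proof does not show that all the averages are accurate, and it extends to heavy-tailed costs for which they are not.

## Introduction

Replicated grid search is among the plainest ways to optimize a simulated system. A basic guarantee for it is Theorem 1 of Yakowitz, L'Ecuyer, and Vázquez-Abad (2000), cited below as YLV with the numbering of the July 1998 version. The balance between design points and replications has also been studied by Ensor and Glynn (1997), by Chia and Glynn (2013) for random designs, and by Gabillon et al. (2019) for hierarchical partitions. The error bounds closest to our subject are obtained in two ways.

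(a) *Uniform estimation.* One shows that all sample means are within $\epsilon$ of their expectations, and deduces that selection costs at most $2\epsilon$. This is the route of YLV. It is also the "clean event" argument of Slivkins (2019, Section 1.2) and the reduction in Proposition 1 of Wang, Balakrishnan, and Singh (2018).

(b) *Pairwise comparison.* Over a finite set, one adds up the probabilities that each inferior candidate beats the best one. See Kleywegt, Shapiro, and Homem-de-Mello (2002), the naive algorithm of Even-Dar, Mannor, and Mansour (2006), and Proposition 1 of Bubeck, Munos, and Stoltz (2011). YLV argue similarly in their Proposition 4, on unequal sample sizes.

On a continuous domain, either argument is usually joined to a separate bound on the discretization error, and the two errors are then balanced.

The proof below is a variant of (b) in which the comparison is with a number slightly above the global minimum. It suffices that one design point have an average below this level and that no poor point have one. This has three consequences:

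- The error is bounded in one piece, with no reference to the best design point.
- At most one tail of each average is used. No uniform estimate or tail bound for a difference of averages is needed.
- The number of design points need only be known within a factor of about two, and there are no constants to balance.

The ingredients are classical. In particular, the principle that good selection can survive poor estimation belongs to ordinal optimization (see Dai 1996). The proof of YLV is already elementary, and ours shares its covering step and its use of a union bound. The claim made here is a shorter path to the theorem, not a new probabilistic technique.

## 1 The Problem and the Design Points

Let $\Theta\subset\mathbb{R}^s$ be compact. A simulation run at $\theta\in\Theta$ returns a random cost $L(\theta)$ with mean $J(\theta)$. The function $J$ attains its minimum $J^*$ at a point $\theta^*$.

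Given a budget of $N$ runs, fix a set $S_m\subset\Theta$ of $m$ points and put $r=\lfloor N/m\rfloor$. For $\theta\in S_m$, let $\hat J(\theta)$ be the average of $r$ independent copies of $L(\theta)$. Averages at different points may be dependent. The method returns any minimizer $\hat\theta_N^*$ of $\hat J$ on $S_m$, and its *error* is

$$\Delta_N=J(\hat\theta_N^*)-J^*.$$

YLV choose $m$ as follows. With $q>0$ as in Assumption A2 below and $C>0$ a fixed constant, set

$$M=C\,(N/\ln N)^{s/(s+2q)}.$$

Then $m_N^*(C)$ is the largest positive integer $m$ satisfying

$$m\le M\qquad\text{and}\qquad \lfloor N/m\rfloor\ \ge\ C^{-1-2q/s}\,\lfloor m^{1/s}\rfloor^{2q}\,\ln N. \tag{1}$$

The proof will show that such integers exist when $N$ is large.

## 2 Assumptions and Main Result

Fix $1\le p\le\infty$. The following hypotheses are those of YLV. All their constants are positive and independent of $N$ and $m$.

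**Assumption A1 (Noise).** If $\theta\in\Theta$, $r\ge R$, and $0<\epsilon\le\epsilon_1$, the average of $r$ independent copies of $L(\theta)$ satisfies

$$P\big[\,|\hat J(\theta)-J(\theta)|>\epsilon\,\big]\le e^{-\kappa r\epsilon^2}.$$

**Assumption A2 (Smoothness).** If $\theta\in\Theta$ and $\|\theta-\theta^*\|_p\le t\le t_0$, then $J(\theta)\le J^*+K_1t^q$.

**Assumption A3 (Dispersion).** Every point of $\Theta$ is within $\|\cdot\|_p$-distance $K_2/\lfloor m^{1/s}\rfloor$ of a point of $S_m$.

Theorem 1 of YLV is the inequality between the outer members of (2).

**Theorem 1.** *Assume A1–A3 and take $m=m_N^*(C)$. There exist $K_0$ and $N_0$ such that, whenever $N\ge N_0$,*

$$P\big[\Delta_N>K_0(N/\ln N)^{-q/(s+2q)}\big]\ \le\ \frac mN\ \le\ C(\ln N)^{-s/(s+2q)}. \tag{2}$$

*Proof.* Put $h=(\ln N/N)^{1/(s+2q)}$, so that $M=Ch^{-s}$ and $N/M=C^{-1}h^{-2q}\ln N$. Throughout, $N$ is large; in particular $2\le M\le N$. The integer $\lfloor M/2\rfloor$ satisfies (1), because

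$$\lfloor 2N/M\rfloor\ \ge\ N/M\ =\ C^{-1-2q/s}M^{2q/s}\ln N.$$

Hence $\lfloor M/2\rfloor\le m\le M$.

By the lower bound on $m$ and A3, some $x\in S_m$ is at distance $O(h)$ from $\theta^*$. As $h\to0$, A2 gives $J(x)\le J^*+\epsilon$ with $\epsilon=Kh^q$, for a constant $K$ that we may take to be at least $\sqrt{2C/\kappa}$. By the upper bound on $m$, we have $r\ge N/(2M)$, and so

$$\kappa r\epsilon^2\ \ge\ \ln N. \tag{3}$$

Call $\theta\in S_m$ *poor* if $J(\theta)>J^*+3\epsilon$, and consider the level $\ell=J^*+2\epsilon$. If the average at $x$ is at most $\ell$ and every poor point has an average above $\ell$, then no poor point is selected. Therefore

$$P[\Delta_N>3\epsilon]\ \le\ P[\hat J(x)>\ell]+\sum_{\theta\text{ poor}}P[\hat J(\theta)\le\ell]. \tag{4}$$

There are at most $m$ events on the right, since $x$ is not poor. In each of them an average misses its mean by more than $\epsilon$. Since $r\to\infty$ and $\epsilon\to0$, A1 applies, and by (3) each event has probability at most $1/N$. This gives the first inequality of (2), with $K_0=3K$. The second follows from $m\le M$ and $N^{s/(s+2q)}\le N$. $\square$

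The constant can be made explicit. From $m\ge\lfloor M/2\rfloor$ we get $\lfloor m^{1/s}\rfloor\ge\lfloor(M/2)^{1/s}\rfloor\ge\frac12(M/2)^{1/s}$. The distance written $O(h)$ above is thus at most $2K_2(2/C)^{1/s}h$, and one may take

$$K_0=3\max\Big\{K_1(2K_2)^q(2/C)^{q/s},\ \sqrt{2C/\kappa}\Big\}.$$

For comparison, YLV bound the discretization error (their Proposition 1), bound the selection error by uniform estimation (Proposition 2), and combine the two (Corollary 1). They then choose a tolerance depending on $\lfloor m^{1/s}\rfloor$, tuned so that the tail bound cancels the power of $N$ in $m$. Finally they convert this tolerance into a rate in $N$ through the relation $m_N^*(C)\sim M$, which is stated without proof as their (16).

Here the covering step and (4) replace the three preliminary results. The tolerance is a multiple of the target rate from the outset, so the tuning and the conversion disappear. The one fact needed about $m$ is checked in the first display of the proof.

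## 3 Selection without Uniform Estimation

This section is not needed for Theorem 1. It shows that uniform estimation has been removed from the argument and is not hidden in (4).

Only the first term of (4) concerns an upper tail, so a weak bound suffices there. The other terms concern lower tails, which for non-negative costs are light even when A1 fails. This property has been used in heavy-tailed stochastic programming, for instance by Oliveira and Thompson (2017). We use it in the form given by Maurer (2003): for independent non-negative $X_1,\dots,X_r$ with finite second moments, and $t>0$,

$$P\Big[\sum_{j=1}^r(E[X_j]-X_j)\ge t\Big]\ \le\ \exp\Big(-\frac{t^2}{2\sum_{j=1}^r E[X_j^2]}\Big). \tag{5}$$

**Proposition 1.** *Assume A2 and A3 and take $m=m_N^*(C)$. In place of A1, suppose that $L(\theta)\ge0$ and $E[L(\theta)^2]\le v$ for all $\theta\in\Theta$, where $v>0$ is a constant. Then the inequality between the outer members of (2) holds for some $K_0$ and all large $N$.*

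*Proof.* Set $\kappa=1/(2v)$. The derivation of (3) and (4) did not use A1. By Chebyshev's inequality and (3), the first term of (4) is at most $v/(r\epsilon^2)\le1/(2\ln N)$. By (5) with $t=r\epsilon$, every other term is at most $e^{-\kappa r\epsilon^2}\le1/N$. The total is at most

$$\frac1{2\ln N}+\frac MN=o\big((\ln N)^{-s/(s+2q)}\big).\qquad\square$$

**Example 1.** Take $\Theta=[0,1]^5$, $p=\infty$, and $q=1$. Let $S_m$ contain the centers of the $\lfloor m^{1/5}\rfloor^5$ congruent subcubes of $\Theta$. Let all runs be independent, with

$$L(\theta)=\|\theta\|_\infty+Y,\qquad P[Y>y]=y^{-3}\quad(y\ge1).$$

Since $E[Y]=3/2$ and $E[Y^2]=3$, Proposition 1 applies, and $\Delta_N=O_p((N/\ln N)^{-1/7})$.

However, a single run with $Y>3r$ makes $\hat J-J$ exceed $3/2$ at its design point. The probability that there is no such run is

$$\big(1-(3r)^{-3}\big)^{mr}\ \le\ \exp\Big(-\frac{m}{27r^2}\Big)\ \le\ \exp\Big(-\frac{m^3}{27N^2}\Big).$$

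This tends to zero, because $m$ is of order $(N/\ln N)^{5/7}$. Hence

$$P\Big[\max_{\theta\in S_m}|\hat J(\theta)-J(\theta)|>3/2\Big]\to1.$$

The method selects at the rate of Theorem 1, although the event on which approach (a) rests has probability tending to zero. $\square$

## 4 Conclusions

The theorem of YLV follows from three facts: some design point is nearly optimal, its average is unlikely to exceed a fixed level, and no poor point is likely to fall to that level. Arguing from these facts directly removes the error decomposition, the uniform estimate, and the exact asymptotics of the design size. The same argument shows that, for non-negative costs, the exponential noise assumption can be replaced by a bound on second moments.
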